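# The Value of State Exchange in Memoryless Linear Stabilization of Interdependent Markov Jump Linear Systems with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what communication contributes to the stabilization of Markov jump linear systems (MJLSs) that interact only through their transition rates and whose modes are seen through imperfect detectors. The controllers are memoryless linear state feedbacks with time-varying gains, and states are exchanged along a directed graph. We assume that the input matrices are nonzero and that any two modes of a subsystem differ in input matrix or detector statistics. First, we show that only the strongly connected components of the graph matter. Next, for subsystems whose modes are controllable with a common controllability flag, we express the optimal worst-case mean-square exponent through one convex program per subsystem. For such subsystems on a strongly connected graph, we also characterize exponential stabilizability when the rates change at given norm thresholds without disabling transitions. Finally, without any flag condition, the exponent certified by the full-information matrix inequalities is approached in every component that contains one subsystem of known control direction, and in large components whose control directions are known on average. In particular, two subsystems that cannot be stabilized separately in this class can stabilize each other.

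## I. Introduction

MJLSs describe plants whose parameters change abruptly and at random. When the mode is observed and its transition rates are constant, stabilizability is decided by coupled Riccati equations [2], [3]. In applications the rates may depend on the state [4], and the mode may be available only through a detector [5].

Peng, Chen and Zhu [1] combined these features in a model of two systems, each of which sets the transition rates of the other. They gave sufficient linear matrix inequalities (LMIs) for a centralized design and for a distributed design. Both designs recover mode-dependent gains by inverting the detector matrix. This leaves two questions. What can be done when that matrix is singular? And is anything lost by distributing the controller, given that no input acts on another subsystem's state?

We show that the two questions are linked. Missing mode information leaves one obstruction, which concerns the growth of volume. Subsystems that exchange states share this obstruction, and they can do strictly better together than any of them can alone.

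All results concern memoryless linear feedback with time-varying gains, under the distinguishability assumption stated in the abstract (Assumption 1). The contributions are as follows.

1. On a strongly connected graph, distributed gains reproduce every centralized, mode-dependent closed loop that satisfies a trace condition (Theorem 1). A directed ring is therefore as good as the complete graph, and an acyclic graph is no better than no links.
2. If the modes of each subsystem have a common controllability flag, the optimal exponent under worst-case interdependence is $\max_C\sum_{k\in C}\varphi_k(2/n_C)$ (Theorem 2). Here $C$ ranges over the strongly connected components, $n_C$ is the state dimension of $C$, and $\varphi_k$ is the value of a convex program for subsystem $k$.
3. For the same plants on a strongly connected graph, suppose the rates change at fixed norm thresholds without disabling transitions. We give a necessary and sufficient condition for exponential mean-square stabilizability. It involves only the innermost and outermost rates (Theorem 3).
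4. For arbitrary state matrices, one subsystem of known control direction lets its whole component approach the full-information LMI exponent. So does a sufficiently large group of subsystems, drawn from finitely many types, whose control directions are known only on average (Theorem 4).

The closest exact result for hidden modes is due to Guo [6]. For one MJLS with exogenous switching, nondegenerate noise and distinguishable modes, it shows that nonlinear controllers with memory lose no stabilizing power. Our question concerns memoryless linear gains and their communication pattern.

The tools have known origins. Trace obstructions and stabilization by oscillation come from vibrational control and Brockett's problem [7]–[9]; see [10] for steering transition matrices by feedback. Anderson and Moore [11] used periodic gains and strong connectivity in deterministic decentralized control. Lie bracket approximation [12] has been used for unknown control directions [13], for separating the members of an ensemble [14], and for supplying missing links in a graph [15]. We also use backstepping [16] and the Donsker–Varadhan formula [17].

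Section II presents the model. Section III analyzes the integrated system, and Section IV proves the distributed results. Section V gives examples and Section VI concludes.

## II. Interdependent MJLSs on a Communication Graph

Consider $L$ subsystems

$$\dot x_k=A_{k,\theta_k}x_k+B_{k,\theta_k}u_k+D_{k,\theta_k}w_k,\qquad k=1,\dots,L. \tag{1}$$

Here $x_k\in\mathbb R^{n_k}$, the mode $\theta_k$ lies in a finite set $\mathcal S_k$, and $w_k$ is deterministic and square integrable. Subsystem $k$ has finitely many transition rate matrices $\Lambda_k^m=[\lambda^m_{k,jj'}]$. The rates are *constant* if each subsystem has only one.

In [1], $m$ labels the region that contains the other subsystem's state. To cover all such rules at once, let $\mathcal Q_k$ consist of the matrices whose $j$th row lies, for each $j$, in the convex hull of the $j$th rows of the $\Lambda_k^m$. A mode process $\theta=(\theta_1,\dots,\theta_L)$ on a filtered probability space is *admissible* if no two coordinates jump together and the intensities of $\theta_k$ are given by a predictable process $\Lambda_k(t)\in\mathcal Q_k$.

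We write $\mathcal LV$ for the drift of $V$ in Dynkin's formula. If $\bar\lambda$ bounds the total jump intensity, the number $N$ of jumps in $[0,T]$ satisfies

$$\mathbb E z^N\le e^{(z-1)\bar\lambda T},\qquad z\ge1. \tag{2}$$

In mode $j$, the detector of subsystem $k$ emits $\hat\theta_k=y$ with probability $\alpha_{k,jy}$. The finite stochastic matrix $\alpha_k$ may have any rank. A single column of ones represents the absence of a detector.

Let $\mathcal G$ be a directed graph with all self-loops, where $l\to k$ means that controller $k$ reads $x_l$. A *distributed gain* is a law

$$u_k=\sum_{l\to k}G_{kl}(t,\hat\theta_k)x_l$$

with bounded measurable $G_{kl}$. As in [1, Lemma 2], the observation is refreshed at every instant, and we define the closed loop by averaging over it. Put

$$\hat B_{k,j}=[\,\alpha_{k,j1}B_{k,j}\ \ \alpha_{k,j2}B_{k,j}\ \ \cdots\,],$$

and stack the matrices $G_{kl}(t,y)$ into $G_{kl}(t)$. The closed loop is

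$$\dot x_k=A_{k,\theta_k}x_k+\hat B_{k,\theta_k}\sum_{l\to k}G_{kl}(t)x_l+D_{k,\theta_k}w_k. \tag{3}$$

If the entries of $\alpha_k$ are 0 or 1, no averaging occurs. A noisy detector that is sampled at Poisson times and held has this form once its output is appended to the mode.

**Assumption 1.** For each $k$, the matrices $\hat B_{k,j}$, $j\in\mathcal S_k$, are nonzero and pairwise distinct.

Equivalently, every $B_{k,j}$ is nonzero, and any two modes differ in $B_{k,j}$ or in their row of $\alpha_k$.

The integrated system has dimension $n=\sum_kn_k$ and modes $i=(i_1,\dots,i_L)\in\mathcal S=\prod_k\mathcal S_k$. Its matrices $A_i$, $B_i$, $\hat B_i$ are block diagonal. For a closed loop $\dot x=F_\theta(t)x$, we denote the transition matrix by $\Phi(t,s)$ and set $\Phi(t)=\Phi(t,0)$.

**Definition 1.** A closed loop *achieves the exponent* $r$ if there is $c$ such that $\mathbb E|\Phi(t)\xi|^2\le ce^{rt}|\xi|^2$ for all $t$, $\xi$ and admissible mode processes. The infimum of the exponents achieved by distributed gains is $\rho(\mathcal G)$. A closed loop is *stochastically stable* if $\mathbb E\int_0^\infty|x|^2dt<\infty$ for all initial states, disturbances and admissible mode processes.

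**Lemma 1.** Suppose that a bounded closed loop on $[0,T]$ satisfies $\mathbb E|\Phi(T)\xi|^2\le e^{rT}|\xi|^2$ for all $\xi$ and all admissible processes. Then its $T$-periodic extension achieves $r$. If $r<0$, the extension is stochastically stable.

*Proof.* An admissible process remains admissible after conditioning on a past event and shifting time. The hypothesis therefore holds conditionally on each period. Iterating, and bounding the incomplete periods deterministically, gives

$$\mathbb E[\Phi(t,s)^{\rm T}\Phi(t,s)\mid\mathcal F_s]\preceq ce^{r(t-s)}I.$$

By variation of constants and Minkowski's inequality,

$$(\mathbb E|x(t)|^2)^{1/2}\le c'\Big(e^{rt/2}|x(0)|+\int_0^te^{r(t-s)/2}|w(s)|\,ds\Big).$$

For $r<0$, the right side is square integrable by Young's inequality. ∎

A *component* means a strongly connected component $C$ of $\mathcal G$, and $n_C=\sum_{k\in C}n_k$. If $w=0$ and the initial state vanishes outside $C$, then all states strictly upstream of $C$ remain zero. The state equation of $C$ is then that of the isolated component. Conversely, all gains between components can be set to zero. Hence

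$$\rho(\mathcal G)=\max_C\rho(\mathcal G|_C). \tag{4}$$

*Remark.* In [1], gains and detectors may also depend on the current region. Region-dependent gains are nonlinear in the state, and our lower bounds do not cover them. Our designs do apply to region-dependent detectors whose column spaces all contain that of $\alpha_k$, since a controller that knows its own region can then reproduce (3).

## III. Analysis and Control of the Integrated MJLS

A *reference loop* is a closed loop $F_i(t)=A_i+B_iK_i(t)$, with bounded measurable $K_i$, that satisfies the following trace condition. For each $t$ there are matrices $G_1,\dots,G_L$ such that

$$\operatorname{tr}B_iK_i(t)=\sum_k\operatorname{tr}\hat B_{k,i_k}G_k\qquad\text{for all }i\in\mathcal S. \tag{5}$$

The gains $K_i$ may use all states and the true joint mode. Every loop (3) is a reference loop. We now prove an approximate converse.

Let $\mathcal V$ be the space of tuples $(\hat B_iG)_{i\in\mathcal S}$, where the block $G_{kl}$ vanishes unless $l\to k$. Let $\mathfrak h$ be the space of tuples $(B_iK_i)_{i\in\mathcal S}$ that satisfy (5). Commutators of tuples are taken mode by mode.

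**Lemma 2.** If Assumption 1 holds and $\mathcal G$ is strongly connected, then $\mathcal V$ generates the Lie algebra $\mathfrak h$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let Assumption 1 hold and let $\mathcal G$ be strongly connected. Fix a reference loop and $T>0$. There is $b\ge1$ such that, for every $\varepsilon\in(0,1]$, some piecewise constant distributed gain has a transition matrix $\tilde\Phi$ satisfying

$$\sup_{t\le T}\|\tilde\Phi(t)-\Phi(t)\|\le\varepsilon b^N \tag{6}$$

along every mode path with $N$ jumps. Moreover, $\rho(\mathcal G)$ is the infimum of the exponents achieved by reference loops, and every larger exponent is achieved by a periodic distributed gain.

*Proof.* For a subspace $\mathcal U$ of tuples, consider the frozen-mode equations

$$\dot\Psi_i=(A_i+Z_i(t))\Psi_i,\qquad\Psi_i(0)=I,$$

with $Z(t)\in\mathcal U$ piecewise constant. Let $\mathcal P(\mathcal U)$ be the uniform closure on $[0,T]$ of their solutions $(\Psi_i)_i$. By approximation in $L^1$, it contains the solutions for bounded measurable $Z$.

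We claim that $\mathcal P(\mathcal U+\mathbb R[X,Y])=\mathcal P(\mathcal U)$ for $X,Y\in\mathcal U$. After rescaling $X$, it suffices to approximate the flow of a constant tuple $F+[X,Y]$ with $F\in A+\mathcal U$. On the four quarters of an interval of length $h$, apply in turn

$$F+4h^{-1/2}Y,\quad F+4h^{-1/2}X,\quad F-4h^{-1/2}Y,\quad F-4h^{-1/2}X.$$

The resulting transition is $I+h(F+[X,Y])+O(h^{3/2})$, and it is $I+O(h^{1/2})$ at intermediate times. Repeating this $O(1/h)$ times gives a uniform error $O(h^{1/2})$, which proves the claim. By Lemma 2, finitely many applications give $\mathcal P(\mathcal V)=\mathcal P(\mathfrak h)$.

A distributed gain can therefore approximate every frozen transition $\Psi_i(t)\Psi_i(s)^{-1}$ of the reference loop within $\varepsilon$. Both families are bounded by some $b_0\ge1$ independent of $\varepsilon$. Along a path with $N$ jumps, each transition matrix is a product of at most $N+1$ frozen transitions. The error is thus at most $\varepsilon(N+1)b_0^N$, which gives (6) with $b=2b_0$.

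By (2) and (6), $\mathbb E\|\tilde\Phi(T)-\Phi(T)\|^2=O(\varepsilon^2)$, uniformly over admissible processes. Suppose the reference loop achieves $r'<r$. Choose $T$ such that $\mathbb E|\Phi(T)\xi|^2\le\frac14e^{rT}|\xi|^2$. For small $\varepsilon$ we then have $\mathbb E|\tilde\Phi(T)\xi|^2\le e^{rT}|\xi|^2$, and Lemma 1 applies. ∎

Next we determine the cost of the trace condition. Put

$$a_{k,j}(G)=\operatorname{tr}(A_{k,j}+\hat B_{k,j}G).$$

For a matrix $\Gamma$ with nonnegative off-diagonal entries and a probability vector $s$, define

$$J_\Gamma(s)=-\inf_{v>0}\sum_js_j\frac{(\Gamma v)_j}{v_j}.$$

Let $\mu_k(\Gamma,G,q)$ be the largest real eigenvalue of $\Gamma+q\operatorname{diag}_j a_{k,j}(G)$. The Collatz–Wielandt and Donsker–Varadhan formulas [17] state that

$$\mu_k(\Gamma,G,q)=\inf_{v>0}\max_j\Big\{qa_{k,j}(G)+\frac{(\Gamma v)_j}{v_j}\Big\}=\max_s\Big\{q\sum_js_ja_{k,j}(G)-J_\Gamma(s)\Big\}. \tag{7}$$

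**Lemma 3.** Fix a distributed gain and a component $C$, and let $w=0$ and $q=2/n_C$. For each initial condition $(\xi,i)$, take an admissible mode process, whose law may depend on $\xi$. Suppose that $\Lambda_k(t)\ge\Gamma_k$ entrywise for $k\in C$, where $\Gamma_k$ is a fixed matrix with nonnegative off-diagonal entries. Then, with $\bar G_k=T^{-1}\int_0^TG_{kk}(t)\,dt$,

$$\sum_{\xi,i}\mathbb E_{\xi,i}|x(T)|^2\ \ge\ \exp\Big(T\sum_{k\in C}\mu_k(\Gamma_k,\bar G_k,q)\Big), \tag{8}$$

where $\xi$ ranges over the standard basis and $i$ over $\mathcal S$.

*Proof.* Keep only the initial states supported in $C$, so that $\dot x_C=F_{\theta_C}(t)x_C$. In this proof, $i$ and $j$ denote joint modes of $C$. Let $\Gamma=[\gamma_{ij}]$ be the Kronecker sum of the $\Gamma_k$, and solve

$$-\dot P_i=F_i^{\rm T}P_i+P_iF_i+\sum_j\gamma_{ij}P_j,\qquad P_i(T)=I.$$

Since $\gamma_{ij}\ge0$ for $j\ne i$, variation of constants gives $P_i(t)\succ0$. The actual rate matrix dominates $\Gamma$, so $x_C^{\rm T}P_{\theta_C}x_C$ has nonnegative drift. The left side of (8) is therefore at least $\sum_i\operatorname{tr}P_i(0)$.

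Set $v_i=(\det P_i)^{1/n_C}$. The arithmetic–geometric mean inequality gives $\operatorname{tr}(P_i^{-1}P_j)\ge n_Cv_j/v_i$, with equality for $j=i$. Hence

$$-\frac{d}{dt}\log v_i\ge q\operatorname{tr}F_i(t)+\frac{(\Gamma v)_i}{v_i}.$$

Average this inequality with a product distribution $s=\bigotimes_{k\in C}s_k$. Fixing all coordinates except the $k$th shows that the term containing $\Gamma_k$ contributes at least $-J_{\Gamma_k}(s_k)$. Integration gives

$$\sum_is_i\log v_i(0)\ge T\sum_{k\in C}\Big(q\sum_{i_k}s_{k,i_k}a_{k,i_k}(\bar G_k)-J_{\Gamma_k}(s_k)\Big).$$

Use $\operatorname{tr}P_i(0)\ge v_i(0)$, maximize over the $s_k$, and apply (7). ∎

To attain this bound, a closed loop should expand all directions equally, in a metric that hardly changes at a jump. The following condition makes this possible.

**Definition 2.** A finite family of pairs $(A_j,B_j)$ has a *common flag* if every pair is controllable and, for each $d\ge1$, the subspace $\mathcal R_d=\operatorname{range}[B_j,A_jB_j,\dots,A_j^{d-1}B_j]$ does not depend on $j$.

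This includes all fully actuated plants. It also includes all plants $y^{(d)}=\sum_{p<d}c_{j,p}y^{(p)}+b_ju$ with $b_j\neq0$, and all mechanical systems $M_j\ddot y+C_j\dot y+S_jy=u$ with invertible $M_j$.

**Lemma 4.** Let $(A_j,B_j)$ have a common flag. For any real numbers $\tau_j$ and any $\delta>0$, there are $K_j$ and $P_j\succ0$ such that $F_j=A_j+B_jK_j$ satisfies

$$F_j^{\rm T}P_j+P_jF_j=2\tau_jP_j,\qquad P_{j'}\preceq(1+\delta)P_j\qquad\text{for all }j,j'.$$

*Proof.* See Appendix B. ∎

## IV. Distributed Stabilization of the Network

### A. The optimal exponent

Let $\mathcal Z_k$ be the set of probability vectors $s$ on $\mathcal S_k$ with $\sum_js_j\hat B_{k,j}=0$. We call subsystem $k$ *oriented* if $\mathcal Z_k$ is empty. By separation, this means that some $G$ has $\operatorname{tr}\hat B_{k,j}G<0$ for all $j$, which is the sense in which its control direction is known. Under Assumption 1, a subsystem with an invertible detector matrix is oriented.

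For $q>0$, define

$$\varphi_k(q)=\inf_{v>0,\;G}\ \max_{j,m}\Big\{qa_{k,j}(G)+\frac{(\Lambda_k^mv)_j}{v_j}\Big\}. \tag{9}$$

This program is convex in $(\log v,G)$. Its dual form is

$$\varphi_k(q)=\max_{s\in\mathcal Z_k,\;\Lambda\in\mathcal Q_k}\Big\{q\sum_js_j\operatorname{tr}A_{k,j}-J_\Lambda(s)\Big\}, \tag{10}$$

with value $-\infty$ for an oriented subsystem.

To see this, replace the maximum in (9) by a maximum over probability weights $\sigma_{jm}$. The objective is linear on this compact simplex and convex in $(\log v,G)$, so the minimax theorem lets us exchange the two operations. The weights define $s_j=\sum_m\sigma_{jm}$ and a matrix $\Lambda\in\mathcal Q_k$ with $s_j\Lambda_{j\cdot}=\sum_m\sigma_{jm}(\Lambda_k^m)_{j\cdot}$, and every pair $(s,\Lambda)$ arises in this way. The infimum over $G$ is $-\infty$ unless $s\in\mathcal Z_k$. This proves (10).

**Theorem 2.** Let

$$\rho_*=\max_C\ \sum_{k\in C}\varphi_k(2/n_C).$$

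(a) For every network, $\rho(\mathcal G)\ge\rho_*$. If $\rho_*\ge0$, no distributed gain is stochastically stabilizing.

(b) If Assumption 1 holds and each subsystem has a common flag, then $\rho(\mathcal G)=\rho_*$. A stochastically stabilizing distributed gain then exists if and only if $\rho_*<0$, and it can be chosen periodic.

*Proof.* (a) We may assume $\rho_*>-\infty$. Take a maximizing component $C$ and put $q=2/n_C$. For $k\in C$, let $(s_k,\Gamma_k)$ attain (10). By (7), $\mu_k(\Gamma_k,G,q)\ge\varphi_k(q)$ for every $G$. Let the modes be independent Markov chains, with rate matrices $\Gamma_k$ for $k\in C$. Lemma 3 gives $\sum_{\xi,i}\mathbb E_{\xi,i}|x(T)|^2\ge e^{\rho_*T}$ for every gain and every $T$. Both assertions follow.

(b) By (4), we may assume that $\mathcal G$ is strongly connected, and we put $q=2/n$. The integrated family $(A_i,B_i)$ has a common flag, namely the direct sum of the subsystem flags. Given $G_1,\dots,G_L$, apply Lemma 4 with

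$$\tau_i=\frac1n\sum_ka_{k,i_k}(G_k).$$

The identity in that lemma implies $\operatorname{tr}F_i=n\tau_i$, which is (5). Thus $F$ is a reference loop.

Given positive vectors $v_k$, let $V(x,i)=\big(\prod_kv_{k,i_k}\big)x^{\rm T}P_ix$. Lemma 4 gives

$$\mathcal LV\le\Big(\sum_k\Big[qa_{k,i_k}(G_k)+\frac{(\Lambda_k(t)v_k)_{i_k}}{v_{k,i_k}}\Big]+c_v\delta\Big)V, \tag{11}$$

where $c_v$ depends only on the rates and the $v_k$. For any $r>\rho_*$, first choose $(v_k,G_k)$ from (9) and then choose $\delta$, so that the coefficient in (11) is below $r$. The reference loop then achieves $r$, and Theorem 1 gives $\rho(\mathcal G)\le r$.

The proof of Theorem 1 allows any sufficiently large period, so different components can use the same one. Lemma 1 then gives stochastic stability when $\rho_*<0$. ∎

The formula explains why communication helps. Within a component, volume growth is spread over $n_C$ dimensions, while the large-deviation costs $J$ of the subsystems add. For $L$ identical subsystems of dimension $n_1$ with a common flag, the exponent is $\varphi(2/n_1)$ without links and $L\varphi(2/(Ln_1))$ on a ring.

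*Remark.* Part (a) remains true if the gains use all detector outputs in their component, these outputs being conditionally independent given the modes. In the proof of Lemma 3, each feedback term in the averaged trace then contains a factor $\sum_js_{k,j}\alpha_{k,jy}B_{k,j}$, which vanishes for $s_k\in\mathcal Z_k$. Under the hypotheses of (b), sharing detector outputs within components therefore does not improve the exponent.

### B. Interdependence through given thresholds

Theorem 2 guards against every admissible interdependence. We now fix one rule $\Lambda_k(t)=\Lambda_k^{m_k(x(t))}$, with $m_k$ Borel. The next assumption covers partitions by norm thresholds, the type used in the example of [1].

**Assumption 2.** There is $R_0>0$ such that the rates equal $\Lambda_k^0$ when $|x|\le1/R_0$ and equal $\Lambda_k^\infty$ when $\min_l|x_l|\ge R_0$. Every transition with positive rate in $\Lambda_k^0$ has positive rate in every region.

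**Theorem 3.** Let Assumptions 1 and 2 hold, let $\mathcal G$ be strongly connected, let each subsystem have a common flag, and let $w=0$. The following are equivalent.

(i) There are a distributed gain and $c,\gamma>0$ such that $\mathbb E|x(t)|^2\le ce^{-\gamma t}|x(0)|^2$ for all initial states and modes.

(ii) There are matrices $G_1,\dots,G_L$ such that

$$\sum_k\mu_k(\Lambda_k^0,G_k,2/n)<0\qquad\text{and}\qquad\sum_k\mu_k(\Lambda_k^\infty,G_k,2/n)<0.$$

*Proof.* Write $\mathbb E^0$ and $\mathbb E^\infty$ for expectations under independent chains with rates $\Lambda_k^0$ and $\Lambda_k^\infty$. Let $\tilde\Phi$ be the transition matrix of a distributed gain. For small initial states $\xi$, the actual mode process on $[0,T]$ is the $\Lambda^0$ chain.

For general $\xi$, couple the actual process with the $\Lambda^\infty$ chain so that they separate with intensity at most $2\bar\lambda$, and only while $\min_l|x_l|<R_0$. The probability of separation before $T$ is at most

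$$2\bar\lambda\,\mathbb E^\infty\operatorname{Leb}\{t\le T:\min_l|(\tilde\Phi(t)\xi)_l|<R_0\}. \tag{12}$$

*(i) implies (ii).* Fix $T$. Taking $\xi$ small shows that the bound in (i) holds at time $T$ under $\mathbb E^0$.

Since $\tilde\Phi(t)$ is invertible, Fubini's theorem shows that, for almost every direction $\eta$, all blocks of $\tilde\Phi(t)\eta$ are nonzero for almost every time and mode path. For $\xi=R\eta$ and $R\to\infty$, the quantity (12) then tends to zero. As $\tilde\Phi(T)$ is bounded, the bound in (i) holds under $\mathbb E^\infty$ for almost every $\eta$, and hence for all $\eta$ by continuity.

Choose $T$ with $n|\mathcal S|ce^{-\gamma T}<1$ and apply Lemma 3 to both chains. This gives (ii) with $G_k=\bar G_k$.

*(ii) implies (i). Step 1: a reference loop.* Use the construction in Theorem 2(b). By (7) and (11), for small $\delta$ the loop $F_i=A_i+B_iK_i$ satisfies a strict Lyapunov inequality under each of the two chains.

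We perturb the $K_i$ slightly, keeping their traces in (5), so that each $F_i$ is observable from each block $x_l$. Observability fails on an algebraic subset of the affine space of such gains. It therefore suffices to find one observable choice for each $i$ and $l$.

By Heymann's lemma [18], a preliminary feedback makes the pair controllable from a single input. In controller canonical form, a coordinate of $x_l$ has a nonzero transfer numerator, which further feedback through that input does not change. Any characteristic polynomial coprime with this numerator gives observability. For $n\ge2$, such a polynomial exists with any prescribed sum of roots. For $n=1$, observability is automatic.

Now fix $T$ such that $\mathbb E^\star|\Phi(T)\xi|^2\le|\xi|^2/8$ for $\star\in\{0,\infty\}$.

*Step 2: contraction outside a shell.* Take the distributed gain of Theorem 1 with accuracy $\varepsilon$. For $|\xi|\ge R$ and $\eta=\xi/|\xi|$, the quantity (12) is at most

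$$2\bar\lambda\,\mathbb E^\infty\operatorname{Leb}\{t\le T:\min_l|(\Phi(t)\eta)_l|<R_0/R+\varepsilon b^N\}.$$

This tends to zero, uniformly in $\eta$, as $\varepsilon\to0$ and $R\to\infty$. Otherwise, compactness of the sphere and Fatou's lemma would give a unit vector $\eta$ for which, with positive probability, some block of $\Phi(t)\eta$ vanishes on a set of times of positive measure. Between jumps that block is analytic, and by observability it is not identically zero. This is a contradiction.

The reference matrix $\Phi(T)$ is bounded independently of $\varepsilon$. So for small $\varepsilon$ and large $R$, the actual process satisfies $\mathbb E|\Phi(T)\xi|^2\le|\xi|^2/4$ whenever $|\xi|\ge R$. Using (2) and (6), fix $\varepsilon$ small enough that

$$\mathbb E|\tilde\Phi(T)\xi|^2\le\tfrac12|\xi|^2 \tag{13}$$

for $|\xi|\ge R$, and that the same bound holds under $\mathbb E^0$ for all $\xi$. After enlarging $R$, (13) holds for the actual process outside the shell $H=\{1/R\le|\xi|\le R\}$.

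*Step 3: escape from the shell.* Extend the gain periodically and let $X_p=x(pT)$. By (13) and the supermartingale maximal inequality, the probability that $(X_p)$ ever visits $H$ is at most $R^2|X_0|^2$. This bound is trivial when $|X_0|\ge1/R$.

Choose $p_0$ such that, under the $\Lambda^0$ chain, the event $|X_{p_0}|\le|X_0|/(2R^2)$ has probability at least $1/2$. Restricting the number of jumps to a suitable bound $N_0$ leaves probability at least $1/4$. By Assumption 2, the actual law dominates the $\Lambda^0$ law on such paths up to a factor $\kappa^{N_0}e^{-\bar\lambda p_0T}$, where $\kappa\in(0,1]$ is a lower bound on the ratios of rates. The event thus has actual probability at least some $\beta>0$, uniformly in the initial condition.

Consequently, starting in $H$, with probability at least $3\beta/4$ there is no visit to $H$ from step $p_0$ on. The expected number of visits from any $X_0$ is therefore at most $4p_0R^2|X_0|^2/(3\beta)$. By (13) and boundedness of the gain,

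$$\mathbb E|X_{p+1}|^2\le\tfrac12\mathbb E|X_p|^2+c_1\Pr(X_p\in H).$$

Summing shows that $W(\xi,i)=\sum_{p\ge0}\mathbb E_{\xi,i}|X_p|^2$ satisfies $|\xi|^2\le W\le c_2|\xi|^2$. By the Markov property,

$$\mathbb E_{\xi,i}W(X_1,\theta(T))=W(\xi,i)-|\xi|^2\le(1-1/c_2)W(\xi,i).$$

This gives (i) at multiples of $T$, and boundedness of the gain gives it at all times. ∎

### C. Arbitrary plants

We now drop the flag condition and return to all admissible mode processes. Let $r_k$ be the infimum of the numbers $r$ for which there are $P_{k,j}\succ0$ and $K_{k,j}$ such that $F_{k,j}=A_{k,j}+B_{k,j}K_{k,j}$ satisfies

$$F_{k,j}^{\rm T}P_{k,j}+P_{k,j}F_{k,j}+\sum_{j'}\lambda^m_{k,jj'}P_{k,j'}\preceq rP_{k,j}\qquad\text{for all }j,m. \tag{14}$$

Feasibility of the LMIs in [1, Theorem 2] implies $r_k<0$. Those LMIs allow the gain to depend on $m$, but by Finsler's lemma a large multiple of $-B_{k,j}^{\rm T}P_{k,j}$ then works for every $m$.

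**Definition 3.** Subsystem $k$ is *oriented on average* if, for some $G$, the solution of

$$\dot h_j=\max_m(\Lambda_k^mh)_j,\qquad h_j(0)=\operatorname{tr}\hat B_{k,j}G \tag{15}$$

has all entries negative at some time.

For a single irreducible rate matrix with stationary law $\pi$, the quantity $\pi h(t)$ is constant and every entry of $h(t)$ converges to it. The condition is then exactly $\sum_j\pi_j\hat B_{k,j}\ne0$. By continuous dependence in (15), it persists under sufficiently weak interdependence.

**Theorem 4.** Let Assumption 1 hold.

(a) If every component contains an oriented subsystem, then $\rho(\mathcal G)\le\max_kr_k$.

(b) Fix finitely many subsystem types, each oriented on average, and let $r$ exceed all their values $r_k$. There is $L_0$ such that $\rho(\mathcal G)\le r$ for every network of these types whose components all have at least $L_0$ members.

(c) If the rates are constant, then $\rho(\mathcal G)\ge\max_kr_k$ for every graph. In that case (a) is an equality, and (b) is optimal in the limit of large components.

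*Proof.* For (a) and (b), by (4) it suffices to treat one component, with $\ell$ members. Fix solutions of (14) with a common exponent $r'>\max_kr_k$. In (b), take $r'<r$ and use one solution per type. Let $\kappa$ bound all the numbers $|\operatorname{tr}B_{k,j}K_{k,j}|$, and let $\Pi_{k,j}$ be the $P_{k,j}$-orthogonal projector onto $\operatorname{range}B_{k,j}$.

For matrices $G_k$ to be chosen, set

$$g_{k,j}=\operatorname{tr}\hat B_{k,j}G_k,\qquad d_i=\frac{\sum_k\big(g_{k,i_k}-\operatorname{tr}B_{k,i_k}K_{k,i_k}\big)}{\sum_k\operatorname{rank}B_{k,i_k}}.$$

The block diagonal loop with blocks $F_{k,i_k}+d_i\Pi_{k,i_k}$ satisfies (5), so it is a reference loop. Let $V=\sum_kx_k^{\rm T}P_{k,\theta_k}x_k$. Since $0\preceq P_{k,j}\Pi_{k,j}\preceq P_{k,j}$,

$$\mathcal LV\le(r'+2d_\theta^+)V,\qquad d^+=\max(d,0). \tag{16}$$

(a) For one oriented subsystem, choose $G_k$ with $g_{k,j}\le-\ell\kappa$ for all $j$. Set the other $G_k$ to zero. Then $d_i\le0$ for every $i$, so the reference loop achieves $r'$. Apply Theorem 1.

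(b) Equation (15) is positively homogeneous. Along its solutions the largest entry is nonincreasing and the smallest is nondecreasing. We can therefore choose one $G_k$ per type, and a common $T_0$, such that the corresponding solutions $h_k$ satisfy $h_{k,j}(T_0)\le-\kappa$. All constants below are independent of $\ell$.

Fix $t\ge T_0$ and consider $\sum_kh_{k,\theta_k(s)}(t-s)$ for $s\in[t-T_0,t]$. By (15), this process has nonpositive drift. It starts at or below $-\ell\kappa$ and ends at $\sum_kg_{k,\theta_k(t)}$. Its jumps are bounded by a constant, and their total intensity is $O(\ell)$. Its martingale increment $M$ therefore satisfies $\mathbb EM^2=O(\ell)$.

The numerator of $d_{\theta(t)}$ is at most $M$, and the denominator is at least $\ell$. Hence

$$\mathbb E\,d^+_{\theta(t)}\le c\,\ell^{-1/2}\qquad(t\ge T_0), \tag{17}$$

uniformly over admissible processes.

The numbers $d_i$ and the blocks of the reference loop are bounded independently of $\ell$. Thus $V(t)\le c_T|\xi|^2$ pathwise on $[0,T]$. Apply (16) with the uniform bound on $d_i$ over $[0,T_0]$, and with (17) over $[T_0,T]$. This gives

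$$\mathbb E|\Phi(T)\xi|^2\le\big(c_0e^{r'T}+c_T'\ell^{-1/2}\big)|\xi|^2,$$

where $c_0$ is also independent of $T$. Choose $T$ so that the first term is at most $e^{rT}/2$. Then choose $L_0$ so that the second is at most $e^{rT}/2$ for $\ell\ge L_0$. Lemma 1 and Theorem 1 give $\rho(\mathcal G)\le r$.

(c) Let $r>\rho(\mathcal G)$. Replacing each $A_{k,j}$ by $A_{k,j}-\frac r2I$, we may assume $r=0$. Fix $k$ and omit it from the notation. By jump linear quadratic theory [2], [3], the minimum of $\mathbb E\int_0^t(|x|^2+|u|^2)\,ds$ over nonanticipating inputs is $\xi^{\rm T}P_j(t)\xi$, where

$$\dot P_j=A_j^{\rm T}P_j+P_jA_j+\sum_{j'}\lambda_{jj'}P_{j'}-P_jB_jB_j^{\rm T}P_j+I,\qquad P_j(0)=0.$$

A distributed gain with a negative exponent supplies an input whose cost is bounded in $t$. The nondecreasing matrices $P_j(t)$ therefore converge to a positive definite equilibrium. With $K_j=-B_j^{\rm T}P_j$, this equilibrium satisfies (14) for $r=0$. ∎

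Neither orientation hypothesis can simply be removed.

**Proposition 1.** Let Assumption 1 hold.

(a) Suppose some component contains no oriented subsystem. For the same inputs and detectors, there are state matrices and constant irreducible rates with $\max_kr_k<0<\rho(\mathcal G)$.

(b) Suppose a subsystem has constant rates with a stationary law $\pi$ such that $\sum_j\pi_j\hat B_j=0$ and $\sum_j\pi_j\operatorname{tr}A_j\ge0$. Then no network of its copies is stochastically stabilizable by a distributed gain.

*Proof.* (a) Choose each $A_{k,j}$ with positive trace and with $(A_{k,j},B_{k,j})$ controllable. At zero rates, (14) holds strictly for some $r<0$, and this persists for small rates. Since $J_\Lambda(s)\le\max_j|\lambda_{jj}|$, formula (10) gives $\varphi_k(2/n_C)>0$ throughout the component when the rates are small. Apply Theorem 2(a).

(b) The inequality $v_{j'}/v_j-1\ge\log v_{j'}-\log v_j$ and stationarity give $J_\Lambda(\pi)=0$. Hence $\varphi(q)\ge0$ for all $q>0$, and Theorem 2(a) applies. ∎

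*Remark.* The lower bounds of Theorem 2 depend on the absence of controller memory. An integrator $\dot z=v$ is an oriented subsystem with LMI exponent $-\infty$. By Theorem 4(a), attaching one to each subsystem gives local first-order controllers that approach $\max_kr_k$.

## V. Numerical Examples

**Two systems that stabilize each other.** Let

$$\dot x_k=\tfrac32x_k+\sigma_ku_k,\qquad\sigma_k\in\{+1,-1\},\qquad k=1,2,$$

with no detectors. The sign $\sigma_k$ jumps from $+1$ to $-1$ at rate $1$. It jumps back at rate $9$ or $10$, depending on the other system's state.

Here $\mathcal Z_k=\{(\frac12,\frac12)\}$. A two-state chain with rates $p$ and $p'$ has $J(\frac12,\frac12)=\frac12(\sqrt p-\sqrt{p'})^2$, so (10) gives $\varphi_k(q)=\frac32q-2$. Theorem 2 yields:

| State exchange | $\rho(\mathcal G)$ |
|---|---|
| None | $+1$ |
| One direction | $+1$ |
| Both directions | $-1$ |

The upper bound in the last row is easy to check. The reference loop $\dot x=(\frac32-2\sigma_1-2\sigma_2)x$ satisfies (5) with $G_1=G_2=-4$. With $v_{+1}=1$ and $v_{-1}=3$, the function $V=v_{\sigma_1}v_{\sigma_2}|x|^2$ satisfies $\mathcal LV\le-V$.

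The failure in the first two rows occurs for every choice of regions. Indeed, Lemma 3 with

$$\Gamma_k=\begin{bmatrix}-1&1\\9&-10\end{bmatrix}$$

gives an exponent of at least $3-\frac52=\frac12$.

The same lower bounds hold for a $2\times2$ detector with all entries $\frac12$. With a single region, the gains of [1] belong to our class. Its LMIs are feasible here when the variables $Y$ are unrestricted, as its proof allows. Thus the pseudo-inverse prescription of [1] for singular detectors need not stabilize.

**The smallest stabilizable ring.** Let $\dot x_k=ax_k+\sigma_ku_k$, where each sign flips at rate $\lambda$. The sign is sampled at Poisson rate $\nu$ with error probability $\epsilon$, and the last sample $\hat\sigma_k$ is held. Take $(\sigma_k,\hat\sigma_k)$ as the mode. Assumption 1 holds.

By convexity and symmetry under a joint sign change, the uniform distribution attains (10), and $v$ may be taken to depend only on whether $\sigma_k=\hat\sigma_k$. The resulting two-state chain has rates $\lambda+\nu\epsilon$ and $\lambda+\nu(1-\epsilon)$. A directed ring of $L$ such systems therefore has

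$$\rho=2a-\frac L2\Big(\sqrt{\lambda+\nu(1-\epsilon)}-\sqrt{\lambda+\nu\epsilon}\Big)^2.$$

For $a=\lambda=1$, $\nu=11$ and $\epsilon=3/11$, this is $2-L/2$. Five systems on a ring can be stabilized. Four cannot be stabilized by distributed gains on any graph.

## VI. Conclusion

Under Assumption 1, memoryless linear feedback with partial mode information is limited by one trace condition in each strongly connected component. For plants with common flags, this gives the exact worst-case exponent. On strongly connected graphs it also gives an exact criterion for the threshold interdependence of Assumption 2. For general plants, an oriented neighbor, or a large group oriented on average, recovers the full-information LMI exponent to any accuracy.

The gains constructed here may be large and rapidly varying, and we have not bounded their control cost. The exact exponent for general plants in a finite component with no oriented member remains open, as does the threshold problem on graphs with several components.

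## Appendix A. Proof of Lemma 2

Commutators have zero trace, and they preserve the property of having range in $\operatorname{range}B_i=\operatorname{range}\hat B_i$. Hence $\mathfrak h$ is a Lie algebra containing $\mathcal V$. Let $\mathfrak l$ be the Lie algebra generated by $\mathcal V$. We show that $\mathfrak h\subseteq\mathfrak l$.

*Relaying states.* Call $(k,l)$ *available* if, for every $G$, $\mathfrak l$ contains the tuple whose only nonzero block is $\hat B_{k,i_k}G$ in position $(k,l)$. Every link $l\to k$ gives an available pair.

Suppose that $(k,l)$ and $(l,p)$ are available, with $k,l,p$ distinct. Choose vectors $c,d$ such that $\beta_j=c^{\rm T}\hat B_{l,j}d\ne0$ for all $j$. For arbitrary vectors $g,h$, consider the following elements of $\mathfrak l$:

- $X$, with block $\hat B_{k,i_k}gc^{\rm T}$ in position $(k,l)$;
- $H$, with block $\hat B_{l,i_l}dc^{\rm T}$ in position $(l,l)$;
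- $Y$, with block $\hat B_{l,i_l}dh^{\rm T}$ in position $(l,p)$.

We have $[X,H]_i=\beta_{i_l}X_i$. Bracketing $X$ repeatedly with $H$ and then with $Y$ produces the block $\beta_{i_l}^{\,s}\hat B_{k,i_k}gh^{\rm T}$ in position $(k,p)$, for every integer $s\ge1$. Some polynomial without constant term equals $1$ at every $\beta_j$. Since the matrices $gh^{\rm T}$ span all gains, $(k,p)$ is available. By strong connectivity, every pair is available.

*Separating modes.* We now know that $(\hat B_iG)_i\in\mathfrak l$ for every $G$. The integrated matrices $\hat B_i$ are nonzero and distinct. So for a dense set of vectors $g$, the vectors $b_i=\hat B_ig$ are nonzero and distinct. For such $g$, choose $c$ so that the numbers $\beta_i=c^{\rm T}b_i$ are nonzero and distinct.

Let $H=(b_ic^{\rm T})_i$, $Y=(b_ih^{\rm T})_i$ and $W=[H,Y]$. Then

$$W_i=b_i\big(\beta_ih-(h^{\rm T}b_i)c\big)^{\rm T},\qquad W_ib_i=0,\qquad[H,W]_i=\beta_iW_i.$$

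By polynomial interpolation, $\mathfrak l$ contains the tuple that equals $W_i$ in one chosen mode $i$ and is zero in all others. Taking $h\perp b_i$, we obtain $b_ih^{\rm T}$ in mode $i$ alone. As $\mathfrak l$ is closed, the same holds for every $bh^{\rm T}$ with $b\in\operatorname{range}B_i$ and $h\perp b$.

These matrices span all traceless matrices with range in $\operatorname{range}B_i$. To see this, extend an orthonormal basis $e_1,\dots,e_d$ of that range to an orthonormal basis of $\mathbb R^n$. Use $e_pe_s^{\rm T}$ for $p\le d$ and $s\ne p$, together with $(e_p+e_s)(e_p-e_s)^{\rm T}$ for $p,s\le d$.

Finally, by (5), every element of $\mathfrak h$ differs from a block diagonal element of $\mathcal V$ by a tuple of such traceless matrices. ∎

## Appendix B. Proof of Lemma 4

We use induction on the state dimension. If $\mathcal R_1$ is the whole space, take $F_j=\tau_jI$ and $P_j=I$.

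Otherwise, choose coordinates $x=(\xi,\eta)$, the same for all modes, in which $\mathcal R_1=\{\xi=0\}$. Then $\dot\xi=A_j'\xi+B_j'\eta$, and feedback can make $\dot\eta$ any linear function of $x$. The pairs $(A_j',B_j')$ have the common flag $\mathcal R_{d+1}/\mathcal R_1$. The induction hypothesis gives $K_j'$ and $P_j'$ for the numbers $\tau_j$ and the tolerance $\delta/2$.

In mode $j$, put $\zeta=\eta-K_j'\xi$. For $\varepsilon>0$, choose the feedback so that

$$\dot\zeta=\tau_j\zeta-\varepsilon^{-1}B_j'^{\rm T}P_j'\xi,$$

and define $x^{\rm T}P_jx=\xi^{\rm T}P_j'\xi+\varepsilon|\zeta|^2$. In the derivative of this form the cross terms cancel, leaving $2\tau_jx^{\rm T}P_jx$.

In the common coordinates $(\xi,\sqrt\varepsilon\,\eta)$, the matrix $P_j$ tends to $\operatorname{diag}(P_j',I)$ as $\varepsilon\to0$. Hence $P_{j'}\preceq(1+\delta)P_j$ for all $j,j'$ when $\varepsilon$ is small. ∎
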